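# EXACT ADAPTATION IN THE SHIFT PROBLEM WITH MANY SMALL SAMPLES

Claude

*Autonomous unpublished manuscript*

**Summary**

Consider $M$ samples of a fixed size $n$, drawn from shifted copies of one unknown distribution $F$ with mean zero and finite variance. No density is assumed, and $F$ need not be identifiable. We show that for $n\ge3$ the shifts can still be estimated as well as if $F$ were known. As $M\to\infty$, a single estimator attains at every such $F$ the minimax mean squared error and, for i.i.d. shifts, the Bayes risk under every prior.

If $F$ has an exponential moment and the shifts are at most $M$ in size, its regret is $O(M^{-1/2}\log^7M)$ against trigonometric rules with bounded coefficient sum and frequencies up to $M$. The exponent $1/2$ is best possible, even for a known $F$.

We also determine the extent of this phenomenon. For $n\ge2$ and an even convex loss of polynomial growth, the known-$F$ minimax risk is attainable in the limit at every centered $F$ with finite moments if and only if $n\ge3$ and the loss is a polynomial.

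AMS Subject Classification: Primary 62G05; secondary 62C12, 62C20.

Key Words and Phrases: M-sample Problem, Many Constraints, Pitman Estimator, Empirical Bayes, Incidental Parameters.

## 1. Introduction

Nonparametric maximum likelihood breaks down when samples come from shifted copies of an unknown distribution $F$. For two samples, Zhou (2001) proposed the empirical envelope method, which keeps a finite but growing list of consequences of the model as constraints. The aim is to exploit the common shape of the samples without assuming a density. See also Kim and Zhou (2004) and Peng and Schick (2018). Zhou lists the $M$-sample problem among the possible extensions.

The underlying question is whether the common shape is worth as much as knowing $F$. For large samples with finite Fisher information it is (Stein 1956, Beran 1974). For the related symmetric problem, finite-sample results need smoothing or shape restrictions (Gupta, Lee and Price 2023, Compton and Valiant 2025, Wang and Gao 2026).

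We take up the setting of Neyman and Scott (1948), with many samples of a fixed size $n$. Here there are exact benchmarks: the minimax risk of the Pitman (1939) estimator, and the Bayes risk sought by Robbins (1956). Two approaches have been available.

The first estimates $F$ by deconvolution (Kotlarski 1967, Li and Vuong 1998, Hall and Yao 2003, Evdokimov and White 2012). It needs conditions on characteristic functions, and its rates depend on their decay. It cannot work for all $F$, because $F$ is not always identifiable.

The second holds out one observation in each sample and regresses it on the others (Johns 1957; Ignatiadis, Saha, Sun and Muralidharan 2023). This is the closest earlier work. It applies well beyond shift models, but it learns the optimal rule for $n-1$ observations. Section 5 shows that this can cost an arbitrarily large factor, even after averaging over the held-out index.

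We attain the benchmarks for all $n$ observations, assuming only $n\ge3$ and a finite variance (Theorem 1). With an exponential moment we obtain a regret bound whose exponent is optimal and depends neither on $n$ nor on the smoothness of $F$ (Theorem 2). Theorem 3 characterizes the even convex losses of polynomial growth that permit adaptation. Theorem 4 treats samples of size two.

Our estimator minimizes an estimate of the loss, as in Stein (1981) and, for a known additive error law, Raphan and Simoncelli (2011). It uses an identity of Kotlarski's type for the logarithmic derivative of the characteristic function. The new point is that this derivative never has to be integrated, and it is needed at only one of $n$ frequencies, which we are free to choose.

## 2. The M-Sample Problem, and an Estimator

**Original model:** We observe
$$X_{kj}=\theta_k+\varepsilon_{kj},\qquad k=1,\dots,M,\quad j=1,\dots,n .$$
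The errors are i.i.d. $F$, with mean zero, variance $\sigma^2<\infty$ and characteristic function $\varphi$. Centering $F$ only fixes the origin of the shifts. Both $F$ and $\theta\in R^M$ are unknown.

Write $X_k,\varepsilon_k$ for the vectors of sample $k$ and $\bar X_k,\bar\varepsilon_k$ for their means. The residual vector $D_k=(X_{kj}-\bar X_k)_j$ lies in $\mathcal H=\{z\in R^n:\sum z_j=0\}$. Its law $Q_F$ is free of $\theta_k$. We drop $k$ for a generic sample.

The risk of an estimator, and the risk of the rule $\bar X_k-g(X_k)$, are
$$R(\hat\theta;\theta,F)=\frac1M\sum_kE(\hat\theta_k-\theta_k)^2,\qquad r(g;\theta,F)=\frac1M\sum_kE\{\bar\varepsilon_k-g(X_k)\}^2 .$$
The two benchmarks are
$$\rho(F)=E\{\bar\varepsilon-E(\bar\varepsilon|D)\}^2,\qquad \rho(F,G)=E\{\bar\varepsilon-E(\bar\varepsilon|X)\}^2 .$$
The first is the minimax risk for known $F$. The second is the Bayes risk when the shift has law $G$ and is independent of the errors. If $G_\theta$ is the empirical law of the $\theta_k$, then $\inf_gr(g;\theta,F)=\rho(F,G_\theta)$.

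**Enlarged model:** Regard the $X_k$ as independent vectors with arbitrary laws, and estimate their moments by averages. The realized loss of a rule is
$$\frac1M\sum\bar\varepsilon_k^2-\frac2M\sum\bar\varepsilon_kg(X_k)+\frac1M\sum g(X_k)^2. \tag{1}$$
The first term is free of $g$ and the last is observed. The original model is needed only for the middle term.

### 2.1 Constraints in terms of characteristic functions

Let $n\ge3$. For $t\in R$ and $a\in R^n$ define
$$\hat A(t)=\frac1M\sum_k\cos t(X_{k1}-X_{k2}),\qquad \hat B(t)=\frac1M\sum_k(X_{k1}-X_{k3})e^{it(X_{k1}-X_{k2})},$$
$$\hat\Phi(a)=\frac1M\sum_ke^{ia\cdot X_k},\qquad \hat U_j(a)=\frac1M\sum_k(\bar X_k-X_{kj})e^{ia\cdot X_k},$$
with expectations $A,B,\Phi,U_j$. Thus $A=|\varphi|^2$ and $B=-i\varphi'\bar\varphi$. The unobserved quantity in (1) is
$$\tilde V(a)=\frac1M\sum_k\bar\varepsilon_ke^{ia\cdot X_k},$$
with expectation $V(a)$. The constraints we retain are
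$$A(a_j)\{V(a)-U_j(a)\}=B(a_j)\Phi(a),\qquad j=1,\dots,n. \tag{2}$$

### 2.2 The estimator

Let $M\ge3$ and $\delta=(\log M/M)^{1/2}$. Let $h$ be the power of two in $(M^{-3}/2,M^{-3}]$, and put
$$\mathcal A=\{a\in(hZ)^n:\max_j|a_j|\le1/h\}.$$
For $a\in\mathcal A$ choose the first $j$ that maximizes $\hat A(a_j)$, and call the maximum $\alpha$. If $\alpha\le\delta$, set $\hat V(a)=0$ and $w(a)=1$. Otherwise set
$$\hat V(a)=\hat U_j(a)+\hat\Phi(a)\hat B(a_j)/\alpha,\qquad w(a)=1+|\hat B(a_j)|/\alpha .$$

For complex coefficients $c=(c_a)_{a\in\mathcal A}$ let $g_c(x)=\mathrm{Re}\sum c_ae^{ia\cdot x}$. Let $\hat c$ be the minimizer of least Euclidean norm of the convex function
$$\frac1M\sum_kg_c(X_k)^2-2\,\mathrm{Re}\sum_ac_a\hat V(a)+\delta\Big(\sum_aw(a)|c_a|\Big)^2. \tag{3}$$
Our estimator is $\hat\theta_k=\bar X_k-g_{\hat c}(X_k)$.

## 3. Other Losses and Smaller Samples

### 3.1 Convex losses

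By a *loss* we mean an even convex function $\ell\not\equiv0$ with $\ell(0)=0$ and $\ell(y)=O(|y|^p)$ at infinity, for some integer $p$. Define $R_\ell$ by using $\ell$ in place of the square, and put
$$\rho_\ell(F)=\inf_gE\,\ell(\bar\varepsilon-g(D)).$$
This is the minimax risk for known $F$, as Lemma 4 confirms. A sequence of estimators is *adaptive at $F$* if $\sup_\theta R_\ell\to\rho_\ell(F)$ as $M\to\infty$.

### 3.2 Samples of size two

When $n=2$ there is no $X_{k3}$. The *modified estimator* replaces $X_{k3}$ in $\hat B$ by the grand mean of all observations, and replaces the factor $\delta$ in (3) by $\sqrt\delta$.

## 4. Results for a Large Number of Samples

Constants $C$ depend only on $n$ unless stated otherwise. Put
$$A_*(a)=\max_jA(a_j),\qquad \Lambda(a)=\frac{\max_j|B(a_j)|}{A_*(a)+\delta}.$$

**Lemma 1** *For $n\ge3$ the constraints (2) hold, and*
$$|\Phi|\le A_*,\qquad |V-U_j|\le\sigma A_*,\qquad |V|\le\sigma A_*. \tag{4}$$

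Proof: Let $\Theta(a)=M^{-1}\sum_k\exp(i\theta_k\sum_ja_j)$. Since $\bar\varepsilon_k-(\bar X_k-X_{kj})=\varepsilon_{kj}$, independence gives
$$\Phi=\Theta\prod_l\varphi(a_l),\qquad V-U_j=-i\,\Theta\,\varphi'(a_j)\prod_{l\ne j}\varphi(a_l).$$
This proves (2). Each product has at least two factors, $|\Theta|\le1$ and $|\varphi'|\le\sigma$, which gives the first two bounds. The third follows by averaging over $j$, because $\sum_jU_j=0$. $\diamondsuit$

So at every $a$, either one of the equations (2) determines $V(a)$, or $V(a)=0$. The next lemma is a stable form of this alternative.

**Lemma 2** *For $n\ge3$ there is a random variable $Z$ with $EZ^2\le C(1+\sigma^2)$ such that, for all $a\in\mathcal A$,*
$$|\hat V(a)-\tilde V(a)|\le\delta Zw(a),\qquad w(a)\le Z\{1+\Lambda(a)\}.$$

Proof: This is given in the Appendix. $\diamondsuit$

**Lemma 3** *For $n\ge3$, every $\theta\in R^M$ and every nonrandom $c$,*
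$$R(\hat\theta;\theta,F)\le r(g_c;\theta,F)+C\delta(1+\sigma^2)\Big[1+\Big(\sum_a\{1+\Lambda(a)\}|c_a|\Big)^2\Big]. \tag{5}$$

Proof: Let $L(c)$ be the loss (1) of $g_c$, and let $N(c)=\sum w(a)|c_a|$. Comparing (3) at $\hat c$ and at $c$, and using Lemma 2,
$$L(\hat c)+\delta N(\hat c)^2\le L(c)+\delta N(c)^2+2\delta Z\{N(\hat c)+N(c)\}.$$
Since $2ZN\le Z^2+N^2$, we get $L(\hat c)\le L(c)+2\delta N(c)^2+2\delta Z^2$. Now bound $w$ by Lemma 2 and take expectations. $\diamondsuit$

The lower bounds rest on a version of the Hunt–Stein argument.

**Lemma 4** *Let $n\ge2$. Suppose $F$ and $F'$ have finite $p$th moments and $Q_F=Q_{F'}$. Put $J_F(d,z)=E_F\{\ell(\bar\varepsilon-d)|D=z\}$. Then for every $M$ and every estimator $\check\theta$,*
$$\sup_\theta R_\ell(\check\theta;\theta,F)+\sup_\theta R_\ell(\check\theta;\theta,F')\ge E\min_d\{J_F(d,D)+J_{F'}(d,D)\}. \tag{6}$$
*In particular, if one sequence is adaptive at both laws, then $J_F(\cdot,D)$ and $J_{F'}(\cdot,D)$ have a common minimizer almost surely.*

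Proof: This is given in the Appendix. $\diamondsuit$

**Theorem 1** *Fix $n\ge3$, and let $F$ be any distribution with mean zero and finite variance. As $M\to\infty$, the estimator of Section 2.2 has the following properties.*

*(i) $\sup_{\theta\in R^M}R(\hat\theta;\theta,F)\to\rho(F)$.*

*(ii) If the $\theta_k$ are i.i.d. with any law $G$, independent of the errors, then $E\,R(\hat\theta;\theta,F)\to\rho(F,G)$.*

*(iii) If $F$ has a density, then for every $L<\infty$,*
$$\limsup_M\sup_{\theta\in[-L,L]^M}\{R(\hat\theta;\theta,F)-\inf_gr(g;\theta,F)\}\le0 .$$

Proof: Fix a real trigonometric polynomial $g$ with dyadic rational frequencies. These frequencies lie in $\mathcal A$ for all large $M$. Since $|B(a_j)|\le\sigma A_*(a)^{1/2}$, we have $\Lambda(a)=0$ if $A_*(a)=0$, and $\Lambda(a)\le\sigma A_*(a)^{-1/2}$ otherwise. These bounds involve neither $M$ nor $\theta$. Hence (5) gives
$$R(\hat\theta;\theta,F)\le r(g;\theta,F)+O(\delta),\qquad\text{uniformly in }\theta\in R^M. \tag{7}$$

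Such polynomials are dense in $L^2(P)$ for every probability $P$ on $R^n$. Indeed, if $u$ is orthogonal to all of them, the Fourier transform of $u\,dP$ vanishes on a dense set, so $u=0$. Likewise, those with frequencies in $\mathcal H$ are dense in $L^2(Q_F)$.

For (i), approximate $E(\bar\varepsilon|D)$ by a polynomial $g$ with frequencies in $\mathcal H$. Then $g(X_k)=g(D_k)$, so $r(g;\theta,F)$ is free of $\theta$ and as close to $\rho(F)$ as we wish. The matching lower bound is (6) with $F'=F$.

For (ii), integrate (7) over $\theta$ and let $g$ approximate $E(\bar\varepsilon|X)$. No estimator has risk below the Bayes risk.

For (iii), it suffices by compactness to consider a sequence along which $G_\theta$ converges weakly to some $G$. By (7) and the density argument, $\limsup R\le\rho(F,G)$. It remains to show that $\rho(F,G_\theta)\to\rho(F,G)$. With $f$ the density of $F$, put
$$q_{m,G}(x)=\int(\bar x-t)^m\prod_jf(x_j-t)\,dG(t),\qquad m=0,1,2.$$
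Translation is continuous in $L^1(R^n)$, so $q_{m,G_\theta}\to q_{m,G}$ in $L^1$. Also
$$\rho(F,G)=\frac{\sigma^2}n-\int\frac{q_{1,G}^2}{q_{0,G}},\qquad \frac{q_{1,G}^2}{q_{0,G}}\le q_{2,G},$$
and $q_{2,G}$ vanishes wherever $q_{0,G}$ does. The generalized dominated convergence theorem completes the proof. $\diamondsuit$

A rate requires more, since $\Lambda$ can be large near zeros of $\varphi$. The next lemma replaces any frequency by a combination of well conditioned ones.

**Lemma 5** *Suppose $Ee^{|\varepsilon_{11}|/\kappa}\le2$ and $M\ge M_0(n,\kappa)$. For every $a\in\mathcal A$ with $\max|a_j|\le2M$ there are nonrandom coefficients $\mu_b$, $b\in\mathcal A$, such that for all $\theta$ and $k$,*
$$\sum_b\{1+\Lambda(b)\}|\mu_b|\le C\log^3M,\qquad E\Big|e^{ia\cdot X_k}-\sum_b\mu_be^{ib\cdot X_k}\Big|^2\le\frac C{M^2}.$$
*Here $C$ depends on $n$ and $\kappa$.*

Proof: This is given in the Appendix. $\diamondsuit$

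Let $\mathcal G(\beta)$ consist of the finite sums $\mathrm{Re}\sum c_ae^{ia\cdot x}$ with $a\in[-M,M]^n$ and $\sum|c_a|\le\beta$. This is a class of the type studied by Barron (1993).

**Theorem 2** *Let $n\ge3$.*

*(i) Suppose $F$ has mean zero, $Ee^{|\varepsilon_{11}|/\kappa}\le2$ and $\max|\theta_k|\le M$. Then for every $\beta\ge1$,*
$$R(\hat\theta;\theta,F)\le\inf_{g\in\mathcal G(\beta)}r(g;\theta,F)+C(n,\kappa)\,\beta^2\,\frac{\log^7M}{\sqrt M}.$$
*If only frequencies in $\mathcal H$ are allowed in the infimum, no restriction on $\theta$ is needed.*

*(ii) Let $F$ be uniform on $\{-1,1\}$. There are $\beta_0,c_0>0$, depending only on $n$, such that for large $M$ every estimator $\check\theta$ satisfies*
$$\sup_{\theta\in[-2,2]^M}\Big\{R(\check\theta;\theta,F)-\inf_{g\in\mathcal G(\beta_0)}r(g;\theta,F)\Big\}\ge\frac{c_0}{\sqrt M}.$$

Proof: (i) Constants may now depend on $\kappa$. Bounded values of $M$ are covered by $c=0$ in (5), so let $M$ be large.

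Take $g\in\mathcal G(\beta)$ and round its frequencies to $\mathcal A$. This changes $g(X_k)$ by at most $C\beta/M$ in $L^2$. Frequencies in $\mathcal H$ can be rounded within $\mathcal H$, and then this bound holds for all $\theta$.

Apply Lemma 5 to each rounded frequency. We obtain $g_c$ with
$$E\{g_c(X_k)-g(X_k)\}^2\le C\beta^2/M^2,\qquad \sum_a\{1+\Lambda(a)\}|c_a|\le C\beta\log^3M .$$
Since $r(g)^{1/2}\le\sigma+\beta$, it follows that $r(g_c)\le r(g)+C\beta^2/M$. Now use (5).

(ii) We use Assouad's method. Let $K=\lceil\sqrt M\rceil$, $u=1/(4\sqrt K)$ and $t_m=m/(2K)$ for $0\le m<K$. For $s\in\{-1,1\}^K$, let $G_s$ give mass $(1+us_m\eta)/(2K)$ to $t_m-\eta$, where $\eta=\pm1$. Draw the $\theta_k$ independently from $G_s$.

We first compute $g_s(X)=E(\bar\varepsilon|X)$. If the coordinates of $X$ are not all equal, their differences determine $\bar\varepsilon$. If they all equal $t_m-2$, $t_m$ or $t_m+2$, then $g_s$ equals $-1$, $us_m$ or $1$ respectively. So on the support of $X$,
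$$g_s(x)=g^0(x)+g^1(x)\{P_0(x_1)+uP_1(x_1)S(x_1)\},$$
with the following ingredients.

- The functions $g^0,g^1$ depend only on the differences $(x_j-x_1)/2\in\{-1,0,1\}$. They can be taken to be fixed trigonometric polynomials.
- The functions $P_0,P_1$ are fixed and smooth, with period 8. On $[-2,-\frac32]$, $[0,\frac12]$ and $[2,\frac52]$ they take the values $-1,0,1$ and $0,1,0$ respectively.
- $S(x)=\mathrm{Re}\sum_{l=0}^{K-1}\nu_le^{4\pi ilx}$ is the discrete Fourier interpolant with $S(t_m)=s_m$. By Parseval's identity, $\sum|\nu_l|\le\sqrt K$.

Truncate the Fourier series of $P_0$ and $P_1$ at frequency $\sqrt M$. This gives a member of $\mathcal G(\beta_0)$ within $O(1/M)$ of $g_s$. The expected infimum in (ii) is therefore at most $\rho(F,G_s)+O(M^{-2})$.

On the other hand,
$$E\,R(\check\theta;\theta,F)-\rho(F,G_s)=\frac1M\sum_kE\{\bar X_k-\check\theta_k-g_s(X_k)\}^2. \tag{8}$$
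The event $X_k=(t_m,\dots,t_m)$ has probability $2^{-n}/K$ for every $s$. Flipping $s_m$ changes the law of the other samples by Kullback–Leibler divergence at most $3Mu^2/K\le3/16$, hence by total variation less than $1/3$. So if $s$ is uniformly distributed, any guess of $s_m$ is wrong with probability at least $1/3$, conditionally on this event. Summing over $m$, the average of (8) over $s$ is at least $2^{-n}u^2/3$, which has order $M^{-1/2}$. $\diamondsuit$

**Corollary 1** *Let $n\ge3$, and let $F$ be centered with an exponential moment. Suppose $E(\bar\varepsilon|D=z)$ has continuous derivatives through order $n$, all of polynomial growth. Then, for some $\gamma$ depending on $F$ and $n$,*
$$\sup_\theta R(\hat\theta;\theta,F)=\rho(F)+O(M^{-1/2}\log^\gamma M).$$

Proof: Cut the function off smoothly outside a cube in $\mathcal H$ of side $C\log M$. For large $C$ this changes it by $O(1/M)$ in $L^2(Q_F)$. Expand the result in a Fourier series. Since $2(n-1)>\dim\mathcal H$, Parseval's identity and the Cauchy–Schwarz inequality bound $\sum|c_a|(1+|a|)$ by a power of $\log M$. Discard the frequencies outside $[-M,M]^n$ and apply Theorem 2(i). $\diamondsuit$

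For other losses, compactness turns identification into estimation.

**Lemma 6** *Let $\mathcal F$ be an increasing union of weakly compact classes $\mathcal F_K$ of centered laws, each with bounded absolute moments of order $p+1$. Suppose that, for every bounded continuous $g$, the value $E_F\ell(\bar\varepsilon-g(D))$ depends on $F\in\mathcal F$ only through $Q_F$. Then one sequence of estimators is adaptive at every $F\in\mathcal F$.*

Proof: This is given in the Appendix. $\diamondsuit$

**Theorem 3** *Let $n\ge2$ and let $\ell$ be a loss as in Section 3.1. There is a sequence of estimators adaptive at every centered $F$ with finite moments of all orders if and only if $n\ge3$ and $\ell$ is a polynomial.*

*For $n\ge3$ and a polynomial of degree $p$, a moment of order $p+1$ suffices. For $n\ge3$ and any loss, there is a sequence adaptive at every centered $F$ with an exponential moment.*

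Proof: *Sufficiency.* Let $n\ge3$. Let $F$ and $F'$ be centered with $Q_F=Q_{F'}$, and with characteristic functions $\varphi$ and $\chi$. They have the same $A$ and $B$. Hence $\varphi$ and $\chi$ have the same zeros, and elsewhere $\varphi'/\varphi=iB/A=\chi'/\chi$. Thus $\chi/\varphi$ is locally constant off the zero set.

In particular $\chi=\varphi$ near the origin. Under an exponential moment this forces $F=F'$. Lemma 6, with $\mathcal F_K$ defined by $Ee^{|\varepsilon_{11}|/K}\le2$, gives the last assertion.

Now assume only moments of order $p+1$. For $a\in\mathcal H$ and $m\le p$,
$$E_F\,\bar\varepsilon^{\,m}e^{ia\cdot D}=(-i)^m\frac{d^m}{du^m}\prod_j\varphi(a_j+u/n)\Big|_{u=0}. \tag{9}$$
We claim that (9) is the same for $F$ and $F'$.

If no $a_j$ is a zero, the ratio of the two products is constant for small $u$. It equals one at $u=0$, because $Q_F=Q_{F'}$.

If some $a_j$ is a non-isolated zero, Taylor's formula shows that all derivatives of $\varphi$ and $\chi$ through order $p$ vanish there. Then (9) is zero for both laws.

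The isolated zeros are countable, so the remaining $a$ form a null set of $\mathcal H$. The claim follows by continuity.

Consequently the first $p$ conditional moments of $\bar\varepsilon$ given $D$ are determined by $Q_F$. For a polynomial loss of degree $p$, Lemma 6 applies with $\mathcal F_K$ defined by $E|\varepsilon_{11}|^{p+1}\le K$.

*Necessity of $n\ge3$.* Let $n=2$, and let $F^-$ be the reflection of $F$. The map $(x_1,x_2)\mapsto(-x_2,-x_1)$ preserves the residual vector and reverses the sign of the mean. Hence $Q_F=Q_{F^-}$.

Choose $y>0$ with $\ell(y)>0$, and let $F$ give mass $2/3$ to $-2y$ and $1/3$ to $4y$. Given $D\ne0$, we have $\bar\varepsilon=y$ under $F$ and $\bar\varepsilon=-y$ under $F^-$. A common minimizer $d$ would satisfy $\ell(y-d)=\ell(y+d)=0$, and convexity would give $\ell(y)=0$. By Lemma 4, adaptation is impossible.

*Necessity of a polynomial.* Take a positive even Schwartz density $f_0$ whose Fourier transform is supported in $[-1,1]$. To obtain one, square a real even Schwartz function with spectrum in $[-\frac12,\frac12]$, normalize, and convolve with a normal density. For $\lambda>0$, $\xi>n\lambda$ and $\psi\in R$, put
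$$f^\psi(x)=\lambda f_0(\lambda x)\{1+\tfrac12\cos(\xi x+\psi)\}. \tag{10}$$
This is a centered density with all moments finite.

The density of $D$ at $z$ is a fixed multiple of $\int\prod_jf^\psi(y+z_j)\,dy$. Expand the cosines into exponentials. A term containing $e^{im\psi}$ also contains $e^{im\xi y}$, while $\prod_jf_0(\lambda(y+z_j))$ has spectrum in $[-n\lambda,n\lambda]$ as a function of $y$. Only the terms with $m=0$ survive integration. So the law of $D$ does not depend on $\psi$.

Suppose an adaptive sequence exists. The function
$$d\mapsto\int\ell(y-d)\prod_jf^\psi(y+z_j)\,dy$$
is strictly convex, since the weight is positive and $\ell$ is not affine. It is coercive, and jointly continuous in $(d,z)$. Its unique minimizer is therefore continuous in $z$. By Lemma 4, the minimizers for any two values of $\psi$ agree for almost all $z$, hence at $z=0$.

Thus there is one $d$ such that, for all $\psi$,
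$$\int\ell'(y-d)f_0(\lambda y)^n\{1+\tfrac12\cos(\xi y+\psi)\}^ndy=0,$$
where $\ell'$ is the right derivative. The left side is a trigonometric polynomial in $\psi$, so each of its coefficients vanishes. The constant term gives $\int\ell'(y-d)f_0(\lambda y)^ndy=0$, and so $d=0$ by symmetry and strict convexity. The coefficient of $e^{in\psi}$ then gives
$$\int\ell'(y)f_0(\lambda y)^ne^{in\xi y}dy=0 .$$

This holds for all $\xi>n\lambda$. So the real function $\ell'(y)f_0(\lambda y)^n$ has spectrum in $[-n^2\lambda,n^2\lambda]$. As $\lambda\to0$ it converges to $f_0(0)^n\ell'$ as a tempered distribution. The Fourier transform of $\ell'$ is therefore supported at the origin, and $\ell$ is a polynomial. $\diamondsuit$

**Theorem 4** *Let $n=2$, and let $F$ have mean zero and finite variance.*

*(i) For every $M$, every estimator has maximum squared error risk at least $\sigma^2/2$ under $F$ or under its reflection $F^-$. This is the risk of the sample means.*

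*(ii) The modified estimator of Section 3.2 satisfies Theorem 1(ii) for every $G$ with finite variance. It also satisfies Theorem 1(iii).*

Proof: (i) The average of the conditional laws of $\bar\varepsilon$ under $F$ and $F^-$ is symmetric. So the minimum in (6) is attained at $d=0$, and the right side equals $\sigma^2$.

(ii) Let $\tau^2$ be the variance of $G_\theta$. We show in the Appendix that Lemma 2 holds with $\sqrt\delta$ in place of $\delta$ in its first inequality, and with $EZ^2\le C(1+\sigma^2+\tau^2)$. The proof of Lemma 3 then gives (5) with the factor $\sqrt\delta(1+\sigma^2+\tau^2)$. In the two cases at hand we have $E\tau^2\le\mathrm{Var}(G)$ and $\tau\le L$ respectively. The proof of Theorem 1 now applies. $\diamondsuit$

**Remark 1:** In (10), take $\xi>(n+1)\lambda$ and draw the shifts from the density $\lambda f_0(\lambda\,\cdot)$. The same expansion shows that the entire law of the data is free of $\psi$. So $F$ cannot be estimated consistently, although Theorem 1(ii) holds. Non-uniqueness caused by gaps in the spectrum is known from the study of higher order correlations; see Jaming and Kolountzakis (2003).

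**Remark 2:** For $n\ge3$, the identity $E(\bar\varepsilon|D)=0$ characterizes the normal laws, including the degenerate one (Kagan, Linnik and Rao 1973). By Theorem 1(i), our estimator matches the sample means in the limit at normal $F$, and strictly improves on them at every other $F$ with finite variance.

**Remark 3:** The convergence in Theorem 1 is asserted for each fixed $F$. The program (3) has size polynomial in $M$ for fixed $n$, but the grid was chosen for ease of proof and is too large for practical use.

## 5. An Example

Take $n=3$. For unrestricted shifts, the ideal form of the hold-out method averages the three Pitman estimators based on pairs. We compare it with the limit in Theorem 1(i).

For centered standard exponential errors, the sample mean has risk $1/3$. Up to an additive constant, the averaged hold-out estimator is $X_{(1)}+(X_{(2)}-X_{(1)})/3$, with risk $5/36$. Our limiting risk is $\mathrm{Var}(X_{(1)})=1/9$.

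Now let $F$ be centered and uniform on $K$ points whose nonzero differences are all distinct. Two unequal observations reveal the shift, so $\rho(F)=\sigma^2/K^2$. The averaged hold-out estimator also errs when exactly two observations coincide. Its risk is
$$\frac{3(K-1)}{K^2}\cdot\frac{\sigma^2}9+\frac{\sigma^2}{K^2}=\frac{K+2}3\,\rho(F),$$
and the ratio to $\rho(F)$ is unbounded in $K$.

## Appendix

PROOF OF LEMMA 2. Over $a\in\mathcal A$ and $j\le n$, let $\delta Z_0$ be the largest of $|\hat A(a_j)-A(a_j)|$ and $|\hat\Phi-\Phi|$. Let $\delta Z_1$ be the largest of $|\hat B(a_j)-B(a_j)|$, $|\hat U_j-U_j|$ and $|\tilde V-V|$.

We have $|\mathcal A|\le M^{8n}$. Hoeffding's inequality gives $P(Z_0>z)\le CM^{8n-z^2/4}$. Hence $EZ_0^4\le C$, and $P(Z_0>z_0-2)\le M^{-2}$ for some $z_0=z_0(n)$.

The $k$th summand of each average entering $Z_1$ is bounded by $C\|\varepsilon_k\|$. Symmetrization and the maximal inequality for Rademacher sums give
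$$E(\delta Z_1)^2\le\frac{C\log M}{M^2}\sum_kE\|\varepsilon_k\|^2\le C\sigma^2\delta^2 .$$
We also have the deterministic bound
$$Z_1^2(1+Z_0)^2\le CM^2\Big(\sigma^2+\frac1M\sum_k\|\varepsilon_k\|^2\Big).$$
Replacing $\varepsilon_k$ by an independent copy changes $Z_0$ by at most 2, so $P(Z_0>z_0|\varepsilon_k)\le M^{-2}$. Splitting according to whether $Z_0\le z_0$, we obtain $EZ_1^2(1+Z_0)^2\le C\sigma^2$. Therefore
$$Z=3(1+Z_0)\{Z_1+(1+\sigma)(1+Z_0)\}$$
has the required second moment.

If $\alpha\le\delta$, then $A_*\le\delta(1+Z_0)$. By (4), $|\tilde V|\le\sigma\delta(1+Z_0)+\delta Z_1$, and both assertions hold.

If $\alpha>\delta$, then $A_*/\alpha\le1+Z_0$. By (2), with $A,B,\hat B$ evaluated at the selected $a_j$,
$$\hat V-V=\hat U_j-U_j+\frac{(\hat\Phi-\Phi)\hat B+\Phi(\hat B-B)+(A-\alpha)(V-U_j)}\alpha. \tag{11}$$
Using (4),
$$|\hat V-\tilde V|\le\delta\{2Z_1+Z_0(w-1)+(1+Z_0)(Z_1+\sigma Z_0)\}\le\delta Zw .$$
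Finally $|\hat B|\le\Lambda(A_*+\delta)+\delta Z_1$, so $w\le1+Z_1+\Lambda(2+Z_0)\le Z(1+\Lambda)$. $\diamondsuit$

THE CASE $n=2$. Keep the definition $B=-i\varphi'\bar\varphi$, and let $\bar\theta$ be the mean of the $\theta_k$. The modified $\hat B(t)$ differs by at most $|\tilde V(0)|$ from
$$\frac1M\sum_k(\theta_k-\bar\theta+\varepsilon_{k1})e^{it(\varepsilon_{k1}-\varepsilon_{k2})},$$
whose expectation is $B(t)$. Since $V(0)=0$, the moment bounds above hold with $\sigma^2+\tau^2$ in place of $\sigma^2$.

Equation (2) and the bound $|\Phi|\le A_*$ remain true. The other two bounds in (4) become $\sigma A_*^{1/2}$. When $\alpha\le\delta$, this is at most $\sigma\sqrt\delta(1+Z_0)$. When $\alpha>\delta$, the last term of (11) is at most $\sigma\sqrt\delta Z_0(1+Z_0)$. Hence $|\hat V-\tilde V|\le\sqrt\delta Zw$, and the bound on $w$ is unchanged. $\diamondsuit$

PROOF OF LEMMA 4. Choose the error law to be $F$ or $F'$ by a fair coin, and take the $\theta_k$ independent and uniform on $[-L,L]$. Consider also a second experiment, in which the $\bar X_k$ are independent, uniform on $[-L,L]$, and independent of the coin and the errors. The two joint laws of coin, errors and means differ in total variation by at most $ME|\bar\varepsilon|/(2L)$.

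The error of $\check\theta_k$ is $\bar\varepsilon_k-(\bar X_k-\check\theta_k)$. In the second experiment, all the means and the residual vectors $D_l$, $l\ne k$, are jointly independent of the coin and $\varepsilon_k$. This uses $Q_F=Q_{F'}$. So the best choice of $\bar X_k-\check\theta_k$ depends on $D_k$ alone.

Letting $L\to\infty$ proves (6) with the bounded loss $\min(\ell,q)$ on its right side. Now let $q\to\infty$. Since $\ell$ is continuous and tends to infinity, the conditional infima increase to the minimum for $\ell$. Monotone convergence gives (6).

If a sequence is adaptive at both laws, the left side of (6) tends to $E\min_dJ_F+E\min_dJ_{F'}$. So the minimum of the sum equals the sum of the minima almost surely, which is the last assertion. $\diamondsuit$

PROOF OF LEMMA 5. *Step 1.* For every interval $I$ of length $1/(4\kappa)$,
$$\int_I\frac{|\varphi'|}{|\varphi|+\delta}\le C\log^2M. \tag{12}$$
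It suffices to prove this with $\varphi$ replaced by $u(t)=E\cos t\varepsilon_{11}$ or $u(t)=E\sin t\varepsilon_{11}$. Each is analytic and bounded by 2 in the strip $|\mathrm{Im}\,t|<1/\kappa$.

If the oscillation of $u$ on $I$ is at most $\delta^2$, Taylor's formula with step $\delta$ and $|u''|\le\sigma^2$ give $|u'|\le C\delta$ on $I$. This is enough.

Otherwise, for each $y\in[-1,1]$ some $t_0\in I$ has $|u(t_0)-y|\ge\delta^2/2$. Jensen's formula in the disc of radius $1/\kappa$ about $t_0$ shows that $u=y$ has at most $C\log M$ solutions in $I$. By change of variables,
$$\int_I\frac{|u'|}{|u|+\delta}\le C\log M\int_{-1}^1\frac{dy}{|y|+\delta}\le C\log^2M .$$

*Step 2.* Let $v=(1,\dots,1,1-n)\in\mathcal H$. Choose $T=C\log M\ge1$ with $P(|v\cdot\varepsilon|>T)\le M^{-2}$. Fix a small absolute constant $\eta>0$.

Average (12) over the middle half of any interval of $t$ values of length $\eta/T$. We find a $t$ at which $|\varphi'|\le C\log^3M\,(|\varphi|+\delta)$ holds at all $n$ points $a_j+tv_j$. At these points $|B|\le C\log^3M\,(A+\delta)$. Since $A$ and $B$ are Lipschitz and $h\le\delta$, rounding $t$ to $hZ$ only changes the constant. Thus the set
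$$\mathcal S=\{s\in hZ:\Lambda(a+sv)\le C\log^3M\}$$
meets every interval of length $\eta/T$.

*Step 3.* We sweep the frequency zero onto $\mathcal S$, in the manner of Beurling's balayage. Give discrete complex measures the norm $\|\mu\|=\sum_t|\mu_t|W(t)$, where $W(t)=1+T|t|$. Note that $W(s+t)\le W(s)W(t)$.

For any $t$, pick $s\in\mathcal S$ with $|t-s|\le\eta/T$. Multiply $e^{i(t-s)Tz}-1$ by a fixed smooth function of $z$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. The product has $C^3$ norm $O(\eta)$. For small $\eta$, its Fourier coefficients on $[-2,2]$ therefore satisfy $\sum_m|\nu_m|(1+\pi|m|/2)\le1/4$. We obtain
$$e^{ity}=e^{isy}+\sum_m\nu_me^{i(s+\pi m/(2T))y},\qquad|y|\le T .$$
The first term has norm at most $2W(t)$, and the remainder has norm at most $W(t)/2$.

Start from $t=0$ and apply this replacement repeatedly to the remainder. The result is a measure $\mu$ on $\mathcal S$ with $\|\mu\|\le4$ and $\sum_s\mu_se^{isy}=1$ for $|y|\le T$.

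Discard the atoms with $|s|>M$, whose total variation is at most $4/M$. The remaining vectors $b=a+sv$ lie in $\mathcal A$ and satisfy the first bound of the lemma. Since $v\cdot X_k=v\cdot\varepsilon_k$, the approximation error is at most $4/M$ when $|v\cdot\varepsilon_k|\le T$, and at most 5 always. This gives the second bound. $\diamondsuit$

PROOF OF LEMMA 6. Let $g_1,g_2,\dots$ be dense, in the supremum norm, among the continuous functions of compact support on $\mathcal H$. Put $r_m(F)=E_F\ell(\bar\varepsilon-g_m(D))$.

We first check that $\inf_mr_m(F)=\rho_\ell(F)$. Truncate an optimal rule. By convexity, the conditional risk of the truncation is at most that of the zero rule, so dominated convergence shows that bounded rules suffice. Any bounded rule is an almost sure limit of a uniformly bounded sequence of the $g_m$.

On $\mathcal F_K$, the maps $F\mapsto Q_F$ and $F\mapsto r_m(F)$ are continuous, the latter by uniform integrability. By compactness and the hypothesis, $r_m$ is a bounded, uniformly continuous function of $Q_F$ in the bounded Lipschitz metric. The empirical law of the residual vectors converges to $Q_F$ in this metric, in probability and uniformly over the tight class $\mathcal F_K$.

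Split the samples into two halves. From either half, take a fit $\tilde F\in\mathcal F_K$ that minimizes this distance to within $1/M$. There is a nonrandom $M_K$ such that
$$\sup_{F\in\mathcal F_K}E\max_{m\le K}|r_m(\tilde F)-r_m(F)|\le1/K\qquad\text{for }M\ge M_K.$$
Choose $m\le K$ to minimize $r_m(\tilde F)$, and use $\bar X_k-g_m(D_k)$ on the other half. For $F\in\mathcal F_K$ the resulting risk is free of $\theta$ and at most $\min_{m\le K}r_m(F)+2/K$. Finally let $K=K(M)\to\infty$ so slowly that $M_K\le M$. $\diamondsuit$
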